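# A Fourth-Power Law for Reproducible Tree Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree distilled from a black box is a credible explanation only if a second run returns the same structure. We ask how the required number of pseudo samples grows with the size of the tree. We answer this for monotone teachers built from main effects and product interactions, with independent, strongly log-concave features. Almost every such teacher falls into one of two classes. In the first, two CART trees grown on independent corpora of size $n$ agree to depth $(1-o(1))\log_2 n$ or more. In the second, which contains open sets of teachers, they first disagree at depth $\frac14\log_2 n+O_P(1)$. Reproducing $L$ leaves then takes order $L^4$ samples, in every dimension $d\ge2$. We also give a deterministic change to the splitting rule that keeps every split within any prescribed tolerance of the greedy one and needs only $O(L\log L)$ samples.

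**Keywords:** Model Distillation, Reproducibility, Decision Trees, Cube-Root Asymptotics, Sample Complexity

## 1 Introduction

In model distillation, a fixed teacher labels a corpus of simulated inputs and an intelligible student is fitted to the result. Two analysts who simulate different corpora may obtain different students. Zhou, Zhou and Hooker [2] control this variability for trees by testing each split. Zhou, Xu and Hooker [1] instead generate whole candidate students and test among them, treating two trees as equivalent when they use the same feature at every node. Their sensitivity analysis plots the entropy of the resulting structure against depth and corpus size, and shows stability deteriorating quickly with depth. This raises a question: *where is the boundary between the depths that can be reproduced and those that cannot?*

Existing theory does not locate it. The bound in [1] depends on the number of candidates and their smallest standardized gap, which are left as unspecified functions of the depth. Bastani, Kim and Bastani [3] prove that an extracted tree of fixed depth converges to the exact greedy tree. Huang, Tang and Kenney [4] give rates for a fixed set of subgroups under an assumed separation. A single threshold is known to converge at the cube-root rate [5, 6, 7], and the propagation of threshold variability down a tree is discussed in [8]. As a tree grows, however, separation cannot simply be assumed, because the tree creates its own near ties.

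In this paper we determine the boundary, up to a bounded number of levels, for a natural family of teachers. The mechanism is easy to describe informally. When the teacher satisfies a condition that we call resonance, the closest contest between two features among the $2^k$ nodes at depth $k$ has a relative margin of order $2^{-k}$. The score of a feature is proportional to the width of the cell in that feature, and this width inherits a relative error of order $(n2^{-k})^{-1/3}$ from earlier thresholds. The margin and the error meet at $n=16^k$. A central limit calculation that held the cell fixed would give the incorrect value $8^k$.

We then show that this cost comes from insisting on the exactly greedy feature. A small preference for repeating earlier choices removes all deep near ties.

Section 2 describes the two splitting rules. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

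## 2 Methodology

### 2.1 Greedy Students

Let $F:[0,1]^d\to\mathbb R$ be the teacher, with $d\geq2$. A corpus consists of $n$ independent copies of $(X,F(X))$. For a box $B$, feature $j$ and threshold $t$, let $\pi=P(X_j\le t\mid B)$, and let $\mu_L,\mu_R$ be the means of $F$ on the two parts of $B$. The *gain* and the *score* are

$$
\Gamma_{B,j}(t)=\pi(1-\pi)(\mu_R-\mu_L)^2,\qquad s_j(B)=\max_t\Gamma_{B,j}(t)^{1/2}.
$$

The gain is zero if a part is empty. When $F$ is a class probability, $2\Gamma$ is the decrease in the Gini index. Hats denote empirical versions.

CART [9] splits a cell on the feature with the largest $\hat s_j$, taking the lowest index in a tie. It uses the smallest maximizing threshold $t$ and sends $x_j\le t$ to the left. A cell with one point is a leaf. We call the feature used at a node its *label*.

### 2.2 Reproducible Depth

Grow two trees on independent corpora of size $n$ from the same teacher. The *reproducible depth* $D_n$ is the smallest depth at which they differ, either in a label or in whether a node is a leaf. The root has depth zero. Thus the trees truncated at depth $C$ are equivalent in the sense of [1] exactly when $D_n\ge C$.

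### 2.3 A Repetition Rule

> **Algorithm 1: CART with repetition**
>
> **Input:** A corpus and a tolerance $0<\kappa<1/d$.
>
> At each node, with cell $B$ and depth $k$:
>
> **Step 1:** Compute $\hat s_1(B),\dots,\hat s_d(B)$ and set $\kappa_k=\kappa k/(k+1)$.
>
> **Step 2:** If $k\ge d$, let $i$ be the label of the ancestor $d$ levels up. If $\hat s_i(B)\ge2^{-\kappa_k}\max_j\hat s_j(B)$, choose $i$.
>
> **Step 3:** If no feature has been chosen, choose the greedy one.
>
> **Step 4:** Split at the CART threshold for the chosen feature.

Tolerances for near ties also appear in Hoeffding trees [10], where they limit the time spent on a decision. Here the tolerance favors an earlier label and increases with depth. The increase eventually exceeds any drift in the scores, so the rule does not create new near ties at its own cutoff.

## 3 Theory

**Assumption 1.** The features are independent, and $X_j$ has density $e^{-V_j}$ on $[0,1]$, where $V_j$ is smooth and $V_j''>0$.

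This covers a truncated version of the independent Gaussian sampler in [1].

**Assumption 2.** For a fixed $2\le r_0\le d$,

$$
F(x)=\sum_{S\subset\{1,\dots,d\},\ |S|\le r_0}\theta_S\prod_{j\in S}x_j,
$$

and $\partial_jF>0$ on $[0,1]^d$ for every $j$.

Write $\Theta$ for the open set of such coefficient vectors. Tree structures are invariant under increasing transformations of individual features. The results therefore also cover $F(\varphi_1(x_1),\dots,\varphi_d(x_d))$ whenever the transformed features satisfy Assumption 1.

For an interval $I$ in feature $j$, let $\bar x_j(I)$ be its conditional mean and let $\sigma_j(I)$ be its score for the response $X_j$. On a box $B=\prod_jI_j$, the regression of $F$ on $X_j$ is affine with slope $\partial_jF(\bar x(B))$. Hence

$$
s_j(B)=\sigma_j(I_j)\,\partial_jF(\bar x(B)),\tag{1}
$$

and the optimal threshold depends only on $I_j$.

Splitting $[0,1]$ at optimal thresholds for $q$ rounds gives the $2^q$ *intervals of generation $q$*. We count each splitting point twice, once for each side. Every point $x_j$ then determines nested intervals $I_q(x_j)$, and the points form the compact space $\{0,1\}^{\mathbb N}$. Lemma 1 shows that

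$$
\lambda_j(x_j)=\lim_{q\to\infty}2^q\sigma_j(I_q(x_j)),\qquad G_j(x)=\log_2\{\lambda_j(x_j)\,\partial_jF(x)\}
$$

exist and are continuous in this topology. A deep split approximately halves a score, which motivates the following definition. The teacher is **resonant** if $G_i(x)-G_j(x)$ is an integer for some $i\neq j$ and some $x$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the students are grown by CART.*

*(i) For almost every nonresonant $\theta$, there is a constant $K$ such that*

$$
P(D_n\ge\log_2n-\log_2\log n-K)\to1.\tag{2}
$$

*(ii) The resonant teachers have positive Lebesgue measure. If $\theta$ is drawn from any density concentrated on them, then*

$$
D_n=\tfrac14\log_2n+O_P(1).
$$

In part (ii), the teacher is drawn once and shared by both runs. A tree on $n$ points must have a leaf by depth $\log_2n$, so part (i) covers almost all complete levels. Under resonance, only the top quarter of the levels is reproducible.

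The theorem also limits what can be achieved by selecting among candidates, as in a round of the algorithm of [1].

**Corollary.** *Let $\theta$ be as in Theorem 1(ii), and fix $N$. Each of two independent runs grows $N$ CART trees of depth $C$ on independent corpora of size $n$, and selects one by any rule. Put $L=2^C$. As $n\to\infty$, the probability that the selected structures agree tends to one if $n/L^4\to\infty$, and to zero if $n/L^4\to0$.*

Both claims follow from a union bound over the $N^2$ pairs of candidates. Below the threshold, the two lists have no common structure with probability tending to one. Even exact knowledge of each candidate's loss would not help.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the students are grown by Algorithm 1. For each $0<\kappa<1/d$ and almost every $\theta\in\Theta$, resonant or not, there is a constant $K$ for which (2) holds.*

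Thus $O(L\log L)$ samples suffice, while every split attains at least a fraction $4^{-\kappa}$ of the best empirical gain.

The difference also affects fidelity. The variance of $F$ on a box is at least a constant times its volume to the power $2/d$. Any tree with $L$ leaves therefore has root mean squared error at least of order $L^{-1/d}$. Under resonance, CART truncated at a reproducible depth cannot improve on order $n^{-1/(4d)}$. At the depth in (2), the cells of Algorithm 1 have diameter $O((\log n/n)^{1/d})$ by Lemmas 1 and 2, and its error obeys the same bound.

## 4 Examples

### 4.1 A Resonant Teacher

Let $F=x_1+x_2+x_3+2x_1x_3$. As $x_3$ varies with the other features fixed, $G_1-G_2$ equals $\log_2(1+2x_3)$ plus a constant. Its range has length greater than one, so it contains an integer. This teacher and all nearby teachers are resonant under every sampler in Assumption 1. The same argument applies whenever a ratio $\partial_iF/\partial_jF$ doubles along a segment parallel to a third axis.

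### 4.2 A Nonresonant Teacher

Let $F=\sum_j2^{j/d}x_j$, and suppose $|V_j'|\le\tau$. An interval of length $h$ is split at relative position $1/2+O(\tau h)$, so $\lambda_j=\frac14e^{O(\tau)}$ and $G_i-G_j=(i-j)/d+O(\tau)$. For small $\tau$, this teacher and all nearby teachers are nonresonant.

## 5 Conclusions

For resonant teachers, each additional reproducible level of CART costs a factor of sixteen in corpus size. A small preference for repetition reduces this factor to about two.

The results concern structure as defined in [1]. The disagreements are choices between almost equally good features, and need not produce very different predictions. The proof uses (1) essentially, so it does not cover general smooth teachers, random forests or dependent features. We expect the exponent four to persist for generic smooth teachers with near ties, but have not proved this. The constants are not explicit, and we report no simulations.

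## Appendix A Proofs

We take $\theta$ in a compact subset of $\Theta$. For random $\theta$, discarding an event of arbitrarily small probability lets us assume a bounded density on such a set. Positive constants $c,K$ may depend on this set, $d$ and the $V_j$. Put

$$
k_n=\lfloor\tfrac14\log_2n\rfloor,\qquad m_k=n2^{-k},\qquad\delta_k=m_k^{-1/3},\qquad\eta_k=(\log n/m_k)^{1/2}.
$$

We use two standard empirical process bounds, with constants depending only on the VC index.

**(F1)** For a VC class of sets, with probability at least $1-1/n$, every member $A$ satisfies $|P_nA-PA|\le K(\sqrt{PA\log n/n}+\log n/n)$ [11, Theorem 5.1].

**(F2)** For a pointwise measurable VC-subgraph class with envelope $\bar f$, we have $E\sup_f|\sum_{i\le m}(f(X_i)-Ef)|^2\le KmE\bar f^2$ [12, Theorems 2.6.7 and 2.14.1].

### A.1 Auxiliary Lemmas

A population tree is *near-greedy* if it uses optimal thresholds and each label has at least half the best score. This includes the population versions of CART and Algorithm 1. The *gap* at a node is the logarithm of the ratio of its two largest scores.

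The first lemma builds on familiar facts from quantization: uniqueness under log-concavity [13] and the one-third power rule for cell density [14].

**Lemma 1.**

*(a) On $I=[a,a+h]$, the gain for the response $X_j$ has a unique maximizer $a+hu(I)$, with $c\le u\le1-c$. At $a+h(u+e)$, its relative shortfall from the maximum lies between $ce^2$ and $Ke^2$. The functions $u$, $\log(\sigma_j/h)$ and $\bar x_j$ are Lipschitz in the endpoints.*

*(b) Intervals of generation $q$ have length $\asymp2^{-q}$. We have $\lambda_j=\exp(V_j/3+J_j)$, where $J_j$ is bounded and oscillates by at most $K4^{-q}$ on each such interval.*

*(c) A depth-$k$ cell $A$ of a near-greedy tree has generations $q_j=k/d+O(1)$. For $x\in A$,*

$$
\log_2s_j(A)=G_j(x)-q_j+O(2^{-k/d}).\tag{3}
$$

*Proof.* Rescale $I$ to $[0,1]$, with density $p\asymp1$. The derivative of the gain is

$$
p(t)(\mu_R-\mu_L)(\mu_L+\mu_R-2t),
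$$

where $\mu_R-\mu_L\asymp1$. Let $z=p(t)/\int_t^1p$. A log-concave density has increasing hazard rate, so

$$
0\le\mu_R'=z(\mu_R-t)\le z\int_0^{1-t}e^{-zy}\,dy\le1-c.
$$

The same holds for $\mu_L'$. Thus $\mu_L+\mu_R-2t$ has derivative in $[-2,-c]$. It is at least $c$ at zero and at most $-c$ at one. This gives the maximizer and the quadratic bounds. The rescaled density is smooth in $(a,h)$, including at $h=0$, so the implicit function theorem gives the Lipschitz claims.

That density equals $1-hV_j'(a)(y-\frac12)+O(h^2)$. Solving $\mu_L+\mu_R=2t$ gives

$$
u=\tfrac12-hV_j'(a)/24+O(h^2),\qquad\sigma_j=(h/4)(1+O(h^2)).
$$

On passing to a child, $\log(2^q\sigma_j)$ changes by $\mp hV_j'(a)/12+O(h^2)$ and the midpoint moves by $\mp h/4+O(h^2)$. Hence $\log(2^q\sigma_j)-V_j(\text{midpoint})/3$ changes by $O(h^2)$. Lengths decrease geometrically by (a), so this quantity converges to a bounded limit $J_j$. It follows that $h\asymp2^{-q}$ and that the remaining increments sum to $O(4^{-q})$. This proves (b), and also gives $2^q\sigma_j(I_q(x_j))=\lambda_j(x_j)(1+O(2^{-q}))$.

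By (1), scores are comparable to side lengths. A near-greedy tree therefore splits only sides comparable to the longest one, and its cells have bounded aspect ratios. Together with (b), this proves (c). ∎

Fix a near-greedy tree with cells $A_v$. Its *shadow tree* uses the same labels, but chooses each threshold empirically within its own cell $B_v$. If a fitted tree has the population labels at all proper ancestors of $v$, its cell at $v$ is $B_v$. Let $e_v$ be the shadow threshold minus the population-optimal threshold of $B_v$, divided by the relevant side length of $B_v$. Write $u\prec v$ when $u$ is a proper ancestor of $v$.

**Lemma 2.** *On an event $\mathcal E$ of probability at least $1-1/n$, the following hold at every node $v$ of depth $k$ with $\eta_k\le c$. The sides of $B_v$ are within a factor two of those of $A_v$, its faces are displaced by at most*

$$
\Delta_k=Kk\,2^{-k/\max(d,3)}\eta_k^{2/3},
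$$

*and $|e_v|\le K\eta_k^{2/3}$. Moreover,*

$$
\log\frac{\hat s_j(B_v)}{s_j(A_v)}=\sum_{u\prec v:\ \mathrm{label}(u)=j}a_ue_u+O(\eta_k+k\Delta_k).\tag{4}
$$

*Here $1\le|a_u|\le K$, and $a_u$ is positive exactly when the path turns left at $u$. In particular, (4) is $O(\eta_k^{2/3})$.*

*Proof.* Let $\mathcal E$ be the event in (F1) for intersections of boxes with the nested sets $\{F>y\}$. Integrating over $y$ shows that, for every box $B'$ and affine function $\psi$ of $F$,

$$
|(P_n-P)(\psi1_{B'})|\le K\sup_{B'}|\psi|\left(\sqrt{P(B')\log n/n}+\log n/n\right).\tag{5}
$$

Consider any box $B$ with sides $\asymp2^{-k/d}$. Use the bounded response $Y=2^{k/d}(F-E[F\mid B])$, and write $\eta=\eta_k$.

Suppose the smaller child of a split has conditional mass $\pi$. If $\pi\le K\eta^2$, both $\Gamma^{1/2}$ and $\hat\Gamma^{1/2}$ are $O(\eta)$. Otherwise, (5) bounds the relative errors in the child masses, and the errors in their means, by $K\eta/\sqrt\pi$. In both cases $|\hat\Gamma^{1/2}-\Gamma^{1/2}|\le K\eta$. Hence $\hat s_j(B)/s_j(B)=1+O(\eta)$. By Lemma 1(a), the empirical maximizer has relative displacement $O(\sqrt\eta)$.

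Let $t_e$ be the threshold with relative displacement $e$, and let $\mu_L^0,\mu_R^0$ be the population child means at $t_0$. Put

$$
\psi=(Y-\mu_R^0)^2-(Y-\mu_L^0)^2,\qquad\xi_e=\psi1_B\,(1_{x_j\le t_e}-1_{x_j\le t_0}).
$$

The function $\psi$ is affine in $Y$, with slope bounded away from zero. Decomposing the within-child variance gives

$$
\Gamma(t)=\text{const}+E[\psi1_{X_j\le t}\mid B]+\pi(\mu_L-\mu_L^0)^2+(1-\pi)(\mu_R-\mu_R^0)^2,
$$

where $\pi$ is again the mass of the left child. The same identity holds empirically with the same $\mu_L^0,\mu_R^0$. For small $|e|$, the population means move by $O(|e|)$ and their empirical errors are $O(\eta)$. Therefore

$$
\hat\Gamma(t_e)-\hat\Gamma(t_0)=\Gamma(t_e)-\Gamma(t_0)+\frac{(P_n-P)\xi_e}{P(B)}+O(\eta|e|+\eta^2).\tag{6}
$$

By (5), the empirical maximizer satisfies $ce^2\le K(\eta\sqrt{|e|}+\eta^2)$. Thus $|e|\le K\eta^{2/3}$.

Now induct along a path. An optimal threshold is a convex combination of the endpoints, with a Lipschitz weight. A split at depth $l$ therefore multiplies the largest endpoint error by at most $1+K2^{-l/d}$, and adds at most $K2^{-l/d}\eta_l^{2/3}$. Since $\eta_l^{2/3}=2^{-(k-l)/3}\eta_k^{2/3}$, all endpoint errors through depth $k$ are at most $\Delta_k$.

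At each ancestor $u$, the logarithm of the fraction of the side retained differs from its population value by $a_ue_u+O(\Delta_k)$. These errors sum to $O(\eta_k^{2/3})$, which closes the induction on side lengths. Equation (4) follows from (1) and Lemma 1(a). ∎

We need to remove the logarithm from the threshold bound, and to show that the fluctuations really occur. The difficulty is that all nodes use the same corpus. We handle it through the principle that conditioning on a large sum barely affects a small fraction of its terms, as in [15].

**Lemma 3.** *Consider nodes with depths between $0.24\log_2n$ and $0.26\log_2n$. Write $\delta_v$ for $\delta_k$ at the depth of $v$.*

*(a) $E[e_v^21_{\mathcal E}]\le K\delta_v^2$.*

*(b) For every $M\ge1$ there is $p(M)>0$ with the following property. Take a fixed number of nodes $v_1,\dots,v_R$ in disjoint subtrees, and signs $\epsilon_r\in\{-1,1\}$. Let $\mathcal J\subset\{1,\dots,R\}$ be determined by the shadow thresholds of their proper ancestors. Then, uniformly in these choices,*

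$$
P\big(\mathcal E,\ |\mathcal J|\ge R/2,\ \epsilon_re_{v_r}\le M\delta_{v_r}\text{ for all }r\in\mathcal J\big)\le(1-p(M))^{R/2}+o(1).
$$

*Proof.* **Step 1: Separating a node from its ancestors.** Set $\zeta=n^{-1/8-1/(4d)}$. For a selected node $v$ of depth $k$, abbreviate $m_k,\delta_k,\eta_k$ to $m,\delta,\eta$. Put $\omega=\zeta2^{k/d}$, so that $n^{-0.13}\le\omega\le n^{-0.12}$. For large $n$ we have $\Delta_{k+1}2^{k/d}\le n^{-0.2}$. On $\mathcal E$, all threshold errors at $v$ and its ancestors are therefore $o(\zeta)$.

Let $A_v^\circ$ consist of the points of $A_v$ farther than $2\zeta$ from its faces. Let $W_v\subset A_v^\circ$ be the slab within $\zeta$ of its population threshold.

Recompute the thresholds at all proper ancestors of the selected nodes, allowing only observed values within $\zeta$ of the population thresholds. If there is no such value, use the population threshold. This changes nothing on $\mathcal E$.

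At any of these ancestors, each $A_v^\circ$ is either outside the cell or wholly inside the same child for all allowed thresholds. The recomputed thresholds are thus measurable with respect to the $\sigma$-field $\mathcal G$ generated by:

- the observations outside the sets $A_v^\circ$;
- the counts in each $W_v$ and $A_v^\circ\setminus W_v$;
- the sum of the responses in each $A_v^\circ$.

Work on the $\mathcal G$-measurable event that these counts are within a factor two of their means and the recomputed cells satisfy the face bound of Lemma 2. It contains $\mathcal E$.

We claim that, at a total variation cost of $O(Rn^{-0.06})$, the observations in the slabs may be treated as conditionally independent given $\mathcal G$, with laws $P(\cdot\mid W_v)$.

Measure responses in units of $2^{-k/d}$. The set $A_v^\circ\setminus W_v$ contains a cube of side $c2^{-k/d}$, and $\partial_1F\asymp1$. Its response distribution consequently has a component of weight $c$ that is a translate of a fixed density with smooth, compactly supported square root. Except with probability $e^{-cm}$, at least $cm$ responses come from this component. Spreading a shift $z$ equally among them costs squared Hellinger distance at most $Kz^2/m$. Shifting the response sum by $z$ therefore costs at most $K|z|/\sqrt m+e^{-cm}$ in total variation.

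Now replace the contribution of $W_v$ to the recorded sum by an independent copy with the same count. The resulting shift has mean absolute value $O(\sqrt{m\omega})$, so the cost is $O(\sqrt\omega)$. This proves the claim. We use this decoupled law in Steps 2 and 3.

**Step 2: The upper bound.** Let $B$ be the recomputed cell. For $|e|\le K\eta^{2/3}$, define

$$
\Xi(e)=\frac1{nP(B)}\sum_{X_i\in W_v}\big(\xi_e(X_i)-E[\xi_e\mid W_v]\big),\qquad H(e)=\Gamma(t_e)-\Gamma(t_0)+\Xi(e).
$$

Outside $W_v$, the support of $\xi_e$ is a union of at most $2d$ boxes of relative mass $O(\omega|e|)$. By (5), these contribute $O(\eta\sqrt{\omega|e|}+\eta^2)$ to (6). The fluctuation of the count in $W_v$ contributes $O(\eta|e|/\sqrt\omega)$. Both terms, and the remainder in (6), are $o(\delta^2)$. Thus on $\mathcal E$, uniformly in $e$,

$$
\hat\Gamma(t_e)-\hat\Gamma(t_0)=H(e)+o(\delta^2).\tag{7}
$$

By (F2),

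$$
E\Big[\sup_{|e|\le y}\Xi(e)^2\,\Big|\,\mathcal G\Big]\le Ky/m=Ky\delta^3.\tag{8}
$$

If $2^l\delta<|e_v|\le2^{l+1}\delta$ with $l\ge0$, then (7) forces $\sup_{|e|\le2^{l+1}\delta}\Xi(e)\ge c4^l\delta^2$. By (8), this has probability at most $K8^{-l}$. Sum with weights $4^{l+1}\delta^2$ to obtain (a). The decoupling error is negligible because $|e_v|/\delta\le K(\log n)^{1/3}$ on $\mathcal E$.

The same decomposition bounds $P(\sup H>y\delta^2\mid\mathcal G)$ by $K/y^2+\sum_lK2^l/(y+c4^l)^2$. Hence $\sup H/\delta^2$ is uniformly tight.

**Step 3: The lower bound.** We treat the positive sign; the other is symmetric. Let

$$
W'=W_v\cap\{t_{M\delta}<x_j\le t_{2M\delta}\}.
$$

Condition further on the observations in $W_v\setminus W'$. This determines the count in $W'$ and all $H(e)$ with $e\le M\delta$. Let $H_0$ be the conditional mean of $H(2M\delta)$. By (8) and Jensen's inequality, $H_0/\delta^2$ is uniformly tight. With probability at least $1/2$ given $\mathcal G$, the count in $W'$ is at least $cm\delta$ and

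$$
\sup_{e\le M\delta}H(e)-H_0\le K_M\delta^2.
$$

The difference $H(2M\delta)-H_0$ is $(nP(B))^{-1}$ times a sum of centered independent copies of $\psi$ on $W'$. These are bounded. Their variance is at least $c$, because $W'$ has length $\asymp2^{-k/d}$ in another feature along which $F$ increases. The standard deviation of the difference is thus at least $c\sqrt{m\delta}/m=c\delta^2$.

By the Berry–Esseen theorem, the difference exceeds $(K_M+1)\delta^2$ with probability at least some $2p(M)>0$. On $\mathcal E$, equation (7) then gives $e_v>M\delta$. These events for $H$ are conditionally independent across the selected nodes, and $\mathcal J$ agrees on $\mathcal E$ with a $\mathcal G$-measurable set. This proves (b). ∎

The last lemma counts near ties. Its final step adapts the second moment method for projections and occupation densities [16, 17].

**Lemma 4.** *Resonant teachers have positive measure. Let $\theta$ have a density concentrated on them. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds for every sufficiently large $T$ and all $k\ge k_0(T)$. With probability at least $1-\varepsilon$, the greedy population tree has at least $c_\varepsilon T$ nodes with depths in $[k,k+d)$ and gaps at most $T2^{-k}$.*

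*Proof.* Fix $i\ne j$ and an integer $b$. Write $\theta=(\theta_i,\theta')$, where $\theta_i$ is the coefficient of $x_i$. Put $\rho(x)=2^b\lambda_j(x_j)/\lambda_i(x_i)$. Then $G_i(x)-G_j(x)=b$ exactly when

$$
g(x):=\partial_iF(x)-\rho(x)\partial_jF(x)=0.
$$

Write $g(x)=\langle\theta,w(x)\rangle=\theta_i-U(x)$, where $U$ depends only on $\theta'$. The coordinates of $w$ corresponding to $\theta_i,\theta_j,\theta_{ij},\theta_{il}$, for $l\ne i,j$, are

$$
1,\qquad-\rho,\qquad x_j-\rho x_i,\qquad x_l.\tag{9}
$$

**Step 1: Smoothness on large subsets.** The functions $J_l$ may jump. We take derivatives *formally*, holding them constant, and justify this as follows.

A *$q$-cube* is a product of generation-$q$ intervals. Its *piece* consists of the points whose coordinates, for every $r\ge q$, are at least $2^{-3r/2}$ from the endpoints of their generation-$r$ intervals. The piece occupies a fraction $1-O(2^{-q/2})$ of the cube.

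If coordinates $y_l,z_l$ of two points in a piece first separate at generation $r+1$, then $|y_l-z_l|\ge2^{-3(r+1)/2}$, whereas $|J_l(y_l)-J_l(z_l)|\le K4^{-r}$. For any $x$ in the cube, it follows that

$$
w(y)-w(z)=w'(x)(y-z)+O(2^{-q/2}|y-z|).\tag{10}
$$

The same expansion holds for $g$ and for $\chi=\rho V_j'-V_i'$. Direct calculation gives

$$
(\partial_i+\rho\partial_j)\rho=\frac{\rho\chi}3,\qquad(\partial_i+\rho\partial_j)g=-\frac{\rho\chi}3\,\partial_jF,\qquad\partial_j\chi=\rho\Big(V_j''+\frac{(V_j')^2}3\Big)>0.
$$

By (9), a vector in the kernel of $w'$ must be parallel to the direction $\partial_i+\rho\partial_j$ and must annihilate $\rho$. Thus $w'$ is injective and $\nabla g\ne0$ wherever $\chi\ne0$.

In a small piece, $\chi$ has at most one zero on each line parallel to axis $j$. Hence $\{\chi=0\}$ is null. It is also compact in the sequence topology, so the total volume of the $q$-cubes meeting it tends to zero.

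**Step 2: Ties have positive density.** For almost every $\theta$, there is no point with $g=0$ and $\nabla g=0$. Such a point would have $\chi=0$. At a fixed reference point of its $q$-cube, it would force the $d$ quantities

$$
\partial_iF-\rho\partial_jF,\qquad\partial_{ij}F-(\partial_j\rho)\partial_jF,\qquad\partial_{il}F-\rho\partial_{jl}F\quad(l\ne i,j)
$$

to be $O(2^{-q})$. Passing from $\theta$ to the Taylor coefficients of $F$ at that point preserves volume. In these coordinates, the displayed conditions restrict $d$ different coefficients. They therefore define a parameter set of measure $O(2^{-qd})$. Summing over the cubes that meet $\{\chi=0\}$ and letting $q\to\infty$ proves the assertion.

Fix $\theta'$. Let $f$ be the density of the absolutely continuous part of the image of Lebesgue measure under $U$. Define $f_E$ similarly for Lebesgue measure restricted to a piece $E$.

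Suppose $U(x)=\theta_i$ and $\nabla U(x)\ne0$. By (10), on the piece of a small $q$-cube containing $x$, the function $U$ is bi-Lipschitz along lines parallel to some axis. The image measure of this piece has density at most $K2^{-q(d-1)}$ and mass at least $c2^{-qd}$. It lies within $K2^{-q}$ of $\theta_i$. Here the constants may depend on $x$ and $\theta$. Thus $\{f>0\}$ occupies a fixed positive fraction of arbitrarily small intervals about $\theta_i$.

By the Lebesgue density theorem and Fubini's theorem, $f(\theta_i)>0$ for almost every $\theta$ at which $g$ has a zero.

This argument also shows that resonance has positive measure. Take $b=0$ and $\theta'$ in an open set with main effects near one and small interactions. Then $(U(x),\theta')\in\Theta$ for every $x$. Applying the argument at a point with $\chi\ne0$ shows that the range of $U$ has positive measure.

**Step 3: Near-tied boxes are nodes.** Let $E$ be a piece, and let $O$ be a rational ball with closure in $\Theta$. Call $(E,O)$ *admissible* if:

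- $|w(y)-w(z)|\ge c|y-z|$ on $E$, for some $c>0$;
- there are integers $b_l$, with $b_i-b_j=b$, such that for all large $q$, all $\theta\in O$ and all $y\in E$, the box $A_q(y)\ni y$ with generations $(q+b_l)_l$ is a node whose two best features are $i$ and $j$.

Suppose $x$ lies in some piece, $\chi(x)\ne0$, and $\theta=(U(x),\theta')\in\Theta$. Suppose also that $G_l(x)-G_j(x)\notin\mathbb Z$ for $l\ne i,j$. Then all sufficiently small pieces and balls containing $x$ and $\theta$ are admissible.

The first condition follows from (10). For the second, take $b_l=\lceil G_l(x)-G_j(x)\rceil$ and apply (3). Up to arbitrarily small errors, a feature split fewer than $q+b_l$ times has $\log_2$ score at least $G_j(x)-q+c$. A feature split exactly $q+b_l$ times has $\log_2$ score at most $G_j(x)-q$, with equality only for $i$ and $j$. No feature can therefore exceed its target count before all have reached theirs. The path passes through $A_q(y)$, where $i$ and $j$ are best.

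These suppositions hold for almost every $(x,\theta')$ with $(U(x),\theta')\in\Theta$. Indeed, $G_l$ is strictly increasing in $\theta_l$, which enters neither $U$ nor $G_j$. For fixed $\theta'$, we can also shrink each $E$ until $(U(y),\theta')\in O$ throughout $E$. There are countably many pairs, and $f\le\sum_Ef_E$ almost everywhere on the relevant section of $\Theta$.

By Step 2, almost every resonant $\theta$ therefore belongs to the ball of an admissible pair with $f_E(\theta_i)>0$, for some $i,j,b$.

**Step 4: Counting.** Fix an admissible pair, and allow constants to depend on it. For $A=A_q(x)$, equation (1) and Lemma 1 give

$$
\frac{s_i(A)-s_j(A)}{\sigma_i(I_i)}=\langle\theta,w_q(x)\rangle,\qquad|w_q(x)-w(x)|\le K2^{-q}.
$$

The $\theta_i$ coordinate of $w_q$ is one. Let $\phi_h=(2h)^{-1}1_{[-h,h]}$ with $h=T2^{-qd}$, and put

$$
Z_q=\int_E\phi_h(\langle\theta,w_q(x)\rangle)\,dx,\qquad Z_q'=\int_E\phi_h(\langle\theta,w(x)\rangle)\,dx.
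$$

Temporarily give $\theta$ the standard Gaussian law on the whole coefficient space. If vectors $a,a'$ both have $\theta_i$ coordinate one, the area $|a\wedge a'|$ that they span is at least $|a-a'|$. The normal density formula gives

$$
E[\phi_h(\langle\theta,a\rangle)\phi_h(\langle\theta,a'\rangle)]\le K\min\{h^{-1},|a-a'|^{-1}\}.
$$

If $h\to0$ and the vectors converge to distinct limits $a,a'$, this expectation tends to $(2\pi|a\wedge a'|)^{-1}$.

Expand $E(Z_q-Z_q')^2$ into double integrals over $(x,y)\in E^2$. Where $|x-y|>K2^{-q}$, each integrand is at most $K/|x-y|$, which is integrable because $d\ge2$. The integrands have the same limit, so these contributions cancel by dominated convergence. The remaining pairs contribute at most $K2^{-qd}/h$. Hence

$$
\limsup_{q\to\infty}E(Z_q-Z_q')^2\le K/T.\tag{11}
$$

Lebesgue differentiation gives $Z_q'\to f_E(\theta_i)$ almost everywhere. Choose $\alpha>0$ and finitely many admissible pairs so that, with probability at least $1-\varepsilon/2$ under the given law, one of them has $\theta\in O$ and $f_E(\theta_i)\ge2\alpha$. This law is absolutely continuous with respect to the Gaussian. By (11), for large $T$ and then large $q$, the corresponding $Z_q$ is at least $\alpha$ with probability at least $1-\varepsilon$.

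Each box has volume $O(2^{-qd})$, so at least $c\alpha T$ nodes then have gap at most $Kh$. For each pair, choose $q$ so that $qd+\sum_lb_l\in[k,k+d)$. Rescaling $T$ by a constant finishes the proof. ∎

### A.2 Proof of Theorem 1

**Step 1: Nonresonant teachers.** There are countably many possible population cells. Each exact tie on one of them is a nontrivial linear equation in $\theta$, so almost every teacher has none.

For a nonresonant teacher, compactness keeps every $G_i-G_j$ a positive distance from the integers. By (3), the gaps at all sufficiently deep nodes are bounded below. Only finitely many other nodes exist. Lemma 2 now shows that CART has the population labels as long as $\eta_k$ is below a positive constant. This proves (i).

**Step 2: Agreement through depth $k_n-O_P(1)$.** At depth $k$, at most $K2^k$ boxes can occur as $\theta$ ranges over our compact set. For each such box and each $i\ne j$, the derivative of $\log(s_i/s_j)$ in $\theta_i$ is $1/\partial_iF\ge c$. Thus

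$$
\operatorname{Leb}\{\theta:|\log(s_i/s_j)|\le y\}\le Ky.\tag{12}
$$

At a first departure from the population labels, one of the errors (4) must be at least half the gap. For $k\le0.245\log_2n$, Lemma 2 and (12) bound the total probability of a departure on $\mathcal E$ by $K\sum_k2^k\eta_k^{2/3}=o(1)$.

For $0.245\log_2n<k\le0.26\log_2n$, apply Lemma 3(a) to ancestors of depth at least $0.24\log_2n$, and Lemma 2 to the others. Minkowski's inequality gives

$$
\Big\|1_{\mathcal E}\sum_{u\prec v}|e_u|\Big\|_2\le K\delta_k.\tag{13}
$$

The remainder in (4) is $o(\delta_k)$ in this range. By Chebyshev's inequality and (12), each possible box and pair of features contributes at most

$$
K\int\min\left\{1,\frac{K\delta_k^2}{\log^2(s_i/s_j)}\right\}d\theta\le K\delta_k.
$$

The probability of a departure at a depth less than $k_n-M_1$ is therefore at most

$$
K\sum_{k<k_n-M_1}2^k\delta_k+o(1)\le K2^{-4M_1/3}+o(1).\tag{14}
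$$

**Step 3: Disagreement by depth $k_n+O_P(1)$.** Fix $\varepsilon>0$, and choose $M_1$ so that (14) is eventually below $\varepsilon$. By Lemma 1(c), there is $K_0$ such that any $K_0$ consecutive nodes of a population path use every feature.

Apply Lemma 4 with $k=k_n+M$ and $T=2^{4M/3}$, for which $T2^{-k}\le K\delta_k$. With probability at least $1-\varepsilon$, at least $c_\varepsilon2^{4M/3}$ nodes at depths in $[k,k+d)$ have gap at most $K\delta_k$.

A node at depth $k_n-M_1-K_0$ has at most $2^{M+M_1+K_0+d}$ descendants at those depths. Given $R$, a sufficiently large $M$ therefore supplies $R$ near-tied nodes with distinct ancestors at depth $k_n-M_1-K_0$.

Condition on such a teacher and on the first fitted structure $\mathcal T$. By (14), we may suppose that $\mathcal T$ has the population labels at depths less than $k_n-M_1$. On the path to the $r$th near-tied node, let $v_r'$ be the first node where $\mathcal T$ departs from the population tree. If there is none, let $v_r'$ be the near-tied node itself.

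Suppose the second corpus satisfies $\mathcal E$ and its tree agrees with $\mathcal T$ at all depths less than $k+d$. Its cell at $v_r'$ is then the shadow cell, which contains many points and is not a leaf. Let $i$ be the label of $\mathcal T$ there. Some $j\ne i$ has

$$
\log\{s_i(A_{v_r'})/s_j(A_{v_r'})\}\le K\delta_{v_r'}:
$$

take the population label if it differs from $i$, and the runner-up otherwise.

Let $v_r$ be the nearest proper ancestor of $v_r'$ labelled $i$ or $j$. It is at most $K_0$ levels up, so the nodes $v_r$ lie in disjoint subtrees. Agreement requires $\hat s_i\ge\hat s_j$ at $v_r'$. By (4), this implies

$$
\epsilon_re_{v_r}\le K(\delta_{v_r}+U_r),\qquad U_r=\sum_{u\prec v_r}|e_u|,
$$

where the sign $\epsilon_r$ is determined by the teacher and $\mathcal T$.

Let $\mathcal J=\{r:U_r\le M_2\delta_{v_r}\}$. By (13) and Markov's inequality, $P(\mathcal E,|\mathcal J|<R/2)\le K/M_2$. Lemma 3(b) now bounds the conditional probability of agreement by

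$$
K/M_2+\{1-p(K(1+M_2))\}^{R/2}+o(1).
$$

Choose $M_2$, then $R$, then $M$, and let $n\to\infty$. This gives $\limsup_nP(D_n\ge k_n+M+d)\le3\varepsilon$. Together with (14) and the first statement of Lemma 4, it proves (ii). ∎

### A.3 Proof of Theorem 2

Consider the population version of Algorithm 1. Call $\log_2(\max_js_j/s_i)$ the *regret* of feature $i$. The feature chosen at depth $k$ has regret at most $\kappa_k<1/d$.

Fix a large $k_0$ and the path to a point $x$. Beyond depth $k_0$, equation (3) gives the $\log_2$ scores as $y_j=G_j(x)-q_j$, with errors at most $K2^{-k_0/d}$. A split on $j$ decreases $y_j$ by one.

**Step 1: A complete cycle occurs.** The set $\bigcup_j(G_j(x)+\mathbb Z)$ misses some open interval of length $1/d$ and all its integer translates. For large $k_0$, a feature whose $y_j$ is below one of these intervals cannot be chosen while another is above it.

Take the highest translate lying below all the $y_j$ at depth $k_0$. The $y_j$ differ by $O(1)$, so after a bounded number of splits all lie between this translate and the next one down. The following $d$ splits use every feature exactly once. Denote their depths by $k_1,\dots,k_1+d-1$, where $k_0\le k_1\le k_0+K$.

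**Step 2: The cycle repeats with a fixed margin.** Suppose the cycle has repeated up to depth $k\ge k_1+d$. Let $k'\in[k_1,k_1+d)$ be congruent to $k$ modulo $d$. Between these depths, all the $y_j$ have decreased by the same amount. The feature proposed for repetition therefore has regret at most

$$
\kappa_{k'}+K2^{-k_0/d}\le\kappa_k-c\kappa/k_0^2,
$$

provided $k_0$ is large enough. By induction, the cycle repeats forever. The margin is uniform over paths and depths.

Only finitely many decisions precede this stage. For almost every $\theta$, all their comparisons between distinct features are strict, since each equality is a nontrivial linear condition on $\theta$. Every decision in the population tree is thus unchanged by sufficiently small errors in the log scores.

By Lemma 2, Algorithm 1 has the population labels on $\mathcal E$ whenever $\eta_k$ is below a constant depending on $\theta$ and $\kappa$. Applying this to both corpora proves (2). ∎

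## References

[1] Zhou, Y., Xu, P., Hooker, G.: A generic approach for reproducible model distillation. arXiv:2211.12631 (2022)

[2] Zhou, Y., Zhou, Z., Hooker, G.: Approximation trees: statistical stability in model distillation. arXiv:1808.07573 (2018)

[3] Bastani, O., Kim, C., Bastani, H.: Interpreting blackbox models via model extraction. arXiv:1705.08504 (2017)

[4] Huang, M., Tang, T.M., Kenney, A.M.: Distilling heterogeneous treatment effects: stable subgroup estimation in causal inference. arXiv:2502.07275 (2025)

[5] Kim, J., Pollard, D.: Cube root asymptotics. Ann. Statist. 18, 191–219 (1990)

[6] Bühlmann, P., Yu, B.: Analyzing bagging. Ann. Statist. 30, 927–961 (2002)

[7] Banerjee, M., McKeague, I.W.: Confidence sets for split points in decision trees. Ann. Statist. 35, 543–574 (2007)

[8] Lu, X., Lee, J.J.: Knowledge distillation decision tree for unravelling black-box machine learning models. arXiv:2206.04661 (2022)

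[9] Breiman, L., Friedman, J.H., Olshen, R.A., Stone, C.J.: Classification and Regression Trees. Wadsworth (1984)

[10] Domingos, P., Hulten, G.: Mining high-speed data streams. Proc. KDD, 71–80 (2000)

[11] Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9, 323–375 (2005)

[12] van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)

[13] Kieffer, J.C.: Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. IEEE Trans. Inform. Theory 29, 42–47 (1983)

[14] Panter, P.F., Dite, W.: Quantization distortion in pulse-count modulation with nonuniform spacing of levels. Proc. IRE 39, 44–48 (1951)

[15] Diaconis, P., Freedman, D.A.: Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. J. Theoret. Probab. 1, 381–410 (1988)

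[16] Kaufman, R.: On Hausdorff dimension of projections. Mathematika 15, 153–155 (1968)

[17] Geman, D., Horowitz, J.: Occupation densities. Ann. Probab. 8, 1–67 (1980)
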